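\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Cp}{\mathsf{Cap}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\opt}{opt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\corr}{corr}

\title{Shannon Capacity as the Cost of Abstracting and Model Checking Stochastic Processes with Independent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
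We determine the exponential cost of abstraction-based verification for $n$-dimensional Markov processes whose coordinates are driven by independent noise and have transition densities bounded by a constant. The exponent is the Shannon capacity $\Cp$ of the transition kernel. First, we give a randomized algorithm that, from a given initial state and with oracle access to the densities, approximates maximal invariance probabilities and decides bounded PCTL up to a tolerance in expected time $\exp(\Cp+o(n))$. The horizon, the formula size, the number of control inputs and the inverse tolerance may be any subexponential functions of $n$. The algorithm needs neither continuity of the dynamics nor knowledge of $\Cp$. Second, Lipschitz processes on bounded domains have abstractions with $\exp(\Cp+o(n))$ states that are accurate at all states for any prescribed family of exponentially many such properties. For every process, some family of this size requires $\exp(\Cp-o(n))$ states. Third, under the randomized Strong Exponential Time Hypothesis, the coefficient of $\Cp$ in the running time cannot be lowered, even for Gaussian noise and bounded in-degree.
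\end{abstract}

\section{Introduction}

Markov processes over continuous state spaces are commonly verified by replacing them with finite chains \cite{AKLP10,SA13,LSAZ22}. The obstacle is the dimension $n$. Esmaeil Zadeh Soudjani, Abate and Majumdar \cite{SAM15} observed that when the coordinates are driven by independent noise and interact sparsely, the chain can be stored as a dynamic Bayesian network (DBN) of polynomial size; see \cite{NMSA26} for recent work on factored abstractions. For horizon $N$ and error $\epsilon$, however, their chain still has $(nN/\epsilon)^{\Theta(n)}$ states, and their model checker computes a value for each. This leaves open how many states are really needed, and which feature of the process determines that number.

We show that, under the same independence assumption and a bound on the densities, this feature is
\[
\Cp=\sup I(\text{present state and input};\ \text{next state}),
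\]
the capacity of the transition kernel regarded as a communication channel. For a fixed density bound we have $\Cp=O(n)$, and $\Cp$ depends on neither $N$ nor $\epsilon$. In the following summary all other parameters are subexponential in $n$.
\begin{itemize}
\item At a given initial state, maximal invariance probabilities can be approximated, and bounded PCTL decided up to a tolerance, in expected time $\exp(\Cp+o(n))$ (Corollary~\ref{cor:time}). For bounded in-degree and polynomial parameters, the algorithm can be run so that it explores a DBN of polynomial size with at most $\exp(\Cp+\gamma n)$ reachable states, for any fixed $\gamma>0$ (Corollary~\ref{cor:dbn}).
\item For each Lipschitz process on a bounded domain, the number of abstract states needed to preserve a worst-case family of exponentially many properties, at all states, is $\exp(\Cp\pm o(n))$ (Theorem~\ref{thm:size}).
\item Under the randomized Strong Exponential Time Hypothesis (SETH), no algorithm runs in time $\exp(\theta\,\Cp+o(n))$ with $\theta<1$. This holds for bounded in-degree and every fixed level of Gaussian noise (Theorem~\ref{thm:seth}).
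\end{itemize}
Unlike that of \cite{SAM15}, our algorithm is randomized and has a small failure probability. For one linear-time property of an uncontrolled process from one initial state, plain simulation is already efficient. Our results concern the tasks that call for an abstraction: control, nested properties, and accuracy at all states.

The algorithm expands a tree of sampled successors. It draws them by rejection sampling on small blocks of coordinates, with the same random numbers for all states at a given time. Our main technical result (Theorem~\ref{thm:coalesce}) says that the branches then merge down to $\exp(\Cp+o(n))$ states. The blocks are sampled separately, yet the bound involves the capacity of the whole kernel, which can be far below the sum of the capacities of the blocks.

In previous work, the lower bound of Chow and Tsitsiklis \cite{CT89} for dynamic programming applies to deterministic algorithms. Rust's random grids \cite{Rust97} escape it, at a cost governed by bounds on the joint density, which are typically exponential in $n$ \cite{Bray22}. Sparse sampling \cite{KMN02} is independent of the dimension but exponential in the horizon, and our algorithm is a coupled version of it. Multilevel methods \cite{BJKK23} achieve polynomial cost for discounted problems with a fixed finite input set. Delimpaltadakis and Gleizer \cite{DG25} prove rate-distortion lower bounds for abstractions of deterministic systems. Braverman, Schneider and Rojas \cite{BSR15} proposed $\Cp$ as the \emph{memory} of a noisy system. They postulated that it bounds the space complexity of long-term behavior up to a polynomial, and proved this for analytic systems of fixed dimension with Gaussian noise. Our results are a finite-horizon counterpart for time complexity, with the exact exponent.

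Several tools come from information theory. Capacity is known to govern the approximation and simulation of channels \cite{HV93,BSST02,HJMR10,LE18}, and Theorem~\ref{thm:size} belongs to that line. Rejection sampling with shared randomness appears in \cite{KT02,Hol09,BR14}. The idea that blockwise randomized quantization is universally near-optimal goes back to Ziv \cite{Ziv85}. Concentration of information densities by bounded differences and by smoothing is used in \cite{PV14,LHV20}. What we add is an efficiently computable coupling that attains the capacity of an arbitrary product kernel, with an exceptional probability small enough for the coupling to be iterated.

Section~\ref{sec:prelim} introduces the model. Section~\ref{sec:abs} constructs the coupling and determines the size of abstractions. Section~\ref{sec:mc} presents the model checking algorithm and its lower bound. Section~\ref{sec:compare} compares the bounds with existing ones, and Section~\ref{sec:concl} lists open questions. All proofs are in the Appendix.

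\section{Markov Processes and Probabilistic Specifications}
\label{sec:prelim}

\subsection{Processes with Independent Noise}

Logarithms are natural. The state space is $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_n$, with $n\ge2$ and each $\mathcal S_i$ a standard Borel space. The set $\mathcal U$ of control inputs is finite, and $|\mathcal U|=1$ is the uncontrolled case. Given $x=(s,u)\in\mathcal S\times\mathcal U$, the next state has law $T(x,\cdot)$. We write $TV(x)=\int V(y)\,T(x,dy)$.

\begin{assumption}
\label{ass:main}
There are probability measures $\mu_i$ on $\mathcal S_i$ and an integer $\Lambda\ge2$ such that $T(x,\cdot)$ has, with respect to $\mu=\mu_1\otimes\dots\otimes\mu_n$, the density
\[
t(y|x)=t_1(y_1|x)\cdots t_n(y_n|x).
\]
Each $t_i$ is jointly measurable, $t_i(\cdot|x)$ is a probability density with respect to $\mu_i$, and $t_i\le\Lambda$.
\end{assumption}

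Assumption~\ref{ass:main} is in force throughout. Real arithmetic, drawing a sample from $\mu_i$ or from the uniform law on $(0,1)$, evaluating $t_i$, and testing an atomic proposition each count as one operation. The process has \emph{in-degree} $r$ if each $t_i(\cdot|s,u)$ depends on $s$ through a fixed set of at most $r$ coordinates.

\begin{definition}[Capacity]
For a finite nonempty $X\subset\mathcal S\times\mathcal U$, let
\[
\Cp(X)=\max_\pi\sum_{x\in X}\pi(x)\,D\bigl(t(\cdot|x)\,\big\|\,q_\pi\bigr),
\qquad q_\pi=\sum_{x\in X}\pi(x)\,t(\cdot|x),
\]
where $\pi$ ranges over distributions on $X$ and $D$ is relative entropy. Put $\Cp=\sup_X\Cp(X)$.
\end{definition}

The sum is a mutual information, and it does not decrease when $q_\pi$ is replaced by the constant density $1$. Hence $\Cp\le n\log\Lambda$.

Continuity is needed only in Theorem~\ref{thm:size}(a), through the following quantity. Let $\mathcal N(\eta)$ be the least number of cells in a measurable partition of $\mathcal S\times\mathcal U$ such that, within each cell, the laws $T(x,\cdot)$ are at total variation distance at most $\eta$.

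\begin{example}
\label{ex:source}
In \cite{SAM15} the safe set lies in a bounded product $\prod_jD_j$. On this product, the Lebesgue density of coordinate $j$ is $d_{ij}$-Lipschitz in $s_i$. Collapse the complement of $D_j$ to a point $\phi_j$, and send every state with a collapsed coordinate to $(\phi_1,\dots,\phi_n)$. This preserves invariance probabilities. On $D_j$, every density of coordinate $j$ is bounded by its value at one fixed state plus $\sum_id_{ij}\operatorname{diam}(D_i)$. Add a unit mass at $\phi_j$ to this envelope and normalize to get $\mu_j$. Assumption~\ref{ass:main} holds with
\[
\Lambda=\Bigl\lceil2+\max_j\mathrm{Leb}(D_j)\sum_id_{ij}\operatorname{diam}(D_i)\Bigr\rceil .
\]
When $\Lambda$ is bounded, a uniform grid gives $\log\mathcal N(\eta)=O(n\log(n/\eta))$.
\end{example}

\begin{example}
\label{ex:gauss}
Consider, on $\mathbb R^n$, the system
\begin{equation}
\label{eq:gauss}
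\bar s_i=f_i(s,u)+\zeta_i,\qquad|f_i|\le\alpha,
\end{equation}
where $\bar s$ is the next state and the $\zeta_i$ are independent centered Gaussians of variance $\sigma^2$. Taking for $\mu_i$ the normalized envelope of the possible densities gives $\Lambda=\lceil1+2\alpha/(\sigma\sqrt{2\pi})\rceil$. Let $C_{\alpha,\sigma}>0$ be the capacity of the scalar Gaussian channel with inputs in $[-\alpha,\alpha]$ \cite{Smith71}. Since the noise is independent, $\Cp\le nC_{\alpha,\sigma}$.
\end{example}

\subsection{Probabilistic Invariance and Bounded PCTL}

The maximal probability of staying in a Borel set $A$ for $N$ steps from $s_0$ is $V_N(s_0)$, where \cite{APLS08}
\begin{equation}
\label{eq:inv}
V_0=\one_A,\qquad V_{j+1}(s)=\one_A(s)\max_uTV_j(s,u).
\end{equation}
The \emph{invariance problem} asks for $V_N(s_0)$ within additive error $\epsilon$. Its size is $H=N\ge1$.

Bounded PCTL formulas are built from Borel sets using negation, conjunction, and the operators $\mathsf P^{\opt}_{\ge p}[\mathsf X\varphi_1]$ and $\mathsf P^{\opt}_{\ge p}[\varphi_1\mathsf U^{\le N}\varphi_2]$, with $\opt\in\{\max,\min\}$. Suppose $\varphi_i$ holds on $A_i$. The first operator compares $\opt_uT\one_{A_1}(s,u)$ with $p$. The second compares $V_N(s)$ with $p$, where
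\begin{equation}
\label{eq:until}
V_0=\one_{A_2},\qquad V_{j+1}(s)=\max\Bigl\{\one_{A_2}(s),\ \one_{A_1}(s)\opt_uTV_j(s,u)\Bigr\}.
\end{equation}
The size $H$ of a formula is its number of atoms and operators, with $\mathsf U^{\le N}$ counted $N+1$ times.

As in robust PCTL \cite{DAK12}, we allow a tolerance $\epsilon$ in the thresholds. Define sets $\Sat^-(\varphi)\subset\Sat^+(\varphi)$ inductively. For an atom, both equal the atom. Conjunction is intersection, and $\Sat^\pm(\neg\varphi)$ is the complement of $\Sat^\mp(\varphi)$. For a probabilistic operator, $\Sat^\pm$ is computed with $A_i=\Sat^\pm(\varphi_i)$ and threshold $p\mp\epsilon$. The \emph{model checking problem} is to accept if $s_0\in\Sat^-(\varphi)$ and to reject if $s_0\notin\Sat^+(\varphi)$.

In either problem, the \emph{test functions} are the functions to which $T$ is applied in these definitions. There are at most $2H$ of them. They are determined by the problem and take values in $[0,1]$.

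\begin{lemma}
\label{lem:error}
Evaluate the problem, without tolerance, using a stochastic kernel $\hat T$ in place of $T$. Suppose $|\hat TV(x)-TV(x)|\le\epsilon/H$ for every test function $V$ and every $x$ at which $\hat T$ is used. Then the result is a correct answer.
\end{lemma}

\section{Formal Abstractions from a Coalescing Coupling}
\label{sec:abs}

\subsection{A Random Map with a Small Image}

Fix an integer $b$ with $4\le b\le n$. Split the coordinates arbitrarily into $k=\lceil n/b\rceil$ blocks of size at most $b$. For a block $B$, put $\mu_B=\bigotimes_{i\in B}\mu_i$ and $t_B=\prod_{i\in B}t_i$, so that $t_B\le R:=\Lambda^b$. Algorithm~\ref{alg:map} defines a random map $F:\mathcal S\times\mathcal U\to\mathcal S$. Its random numbers are generated when first needed and then reused for all arguments.

\begin{algorithm}[t]
\caption{Blockwise rejection sampling with shared randomness}
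\label{alg:map}
\begin{algorithmic}[1]
\REQUIRE independent $Y_{B,j}\sim\mu_B$ and $\Theta_{B,j}$ uniform on $(0,1)$, for all blocks $B$ and $j\ge1$; an argument $x$
\FOR{each block $B$}
\STATE $J_B(x)=\min\{j\ge1:\ R\,\Theta_{B,j}\le t_B(Y_{B,j}|x)\}$
\ENDFOR
\ENSURE the index vector $J(x)=(J_B(x))_B$ and the point $F(x)=(Y_{B,J_B(x)})_B$
\end{algorithmic}
\end{algorithm}

Define
\[
\gamma_b=\frac{4\log(\Lambda b)}{\sqrt b},\qquad
M_b=\exp(\Cp+\gamma_bn),\qquad
p_b=2e^{-n/(4b)} .
\]
For fixed $\Lambda$, the number $\gamma_b$ decreases to $0$ as $b\ge4$ grows.

\begin{theorem}[Coalescence]
\label{thm:coalesce}
For every $x$, the point $F(x)$ has law $T(x,\cdot)$. For every finite $X\subset\mathcal S\times\mathcal U$ there is a random set $\mathcal G$ of index vectors such that
\[
\E|\mathcal G|\le M_b
\qquad\text{and}\qquad
\Prob\bigl(J(x)\notin\mathcal G\bigr)\le p_b\quad\text{for all }x\in X.
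\]
In particular,
\begin{equation}
\label{eq:image}
\E\bigl|\{J(x):x\in X\}\bigr|\le M_b+p_b|X|.
\end{equation}
\end{theorem}

The set $\mathcal G$ depends on a capacity-achieving distribution, but it occurs only in the analysis. The proof rests on the following lemma, which turns a bound on average information into a bound that holds with overwhelming probability.

\begin{lemma}
\label{lem:dom}
Let $X$ be finite and nonempty, $0<\rho\le1/2$, and $\lambda=\log(\Lambda/\rho)$. There is a positive probability density $\tilde q$ with respect to $\mu$ such that, for all $x\in X$, $v\ge0$ and $Y\sim T(x,\cdot)$,
\[
\Prob\Bigl(\log\frac{t(Y|x)}{\tilde q(Y)}>\Cp(X)+4\rho n+v\Bigr)\le\exp\Bigl(-\frac{v^2}{2n\lambda^2}\Bigr).
\]
\end{lemma}

\subsection{Quantification of the Number of Abstract States}

\begin{definition}[Abstraction]
An \emph{abstraction} consists of a finite set $Z$, a stochastic kernel $P(z|x)$ from $\mathcal S\times\mathcal U$ to $Z$, and probability measures $\nu_z$ on $\mathcal S$. It defines $\hat T(x,\cdot)=\sum_zP(z|x)\nu_z$. It is \emph{$\eta$-accurate} on a family $\mathcal F$ of measurable functions $\mathcal S\to[0,1]$ if $|\hat TV(x)-TV(x)|\le\eta$ for all $x$ and all $V\in\mathcal F$.
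\end{definition}

When the $\nu_z$ are point masses, $\hat T$ restricts to a finite Markov decision process on representative points. Uniform grids, adaptive grids and random grids all have this form.

\begin{theorem}
\label{thm:size}
The following hold with absolute implied constants.
\begin{enumerate}
\item[(a)] Let $\mathcal F$ be finite and nonempty, and let $0<\eta<1$. Suppose that
\[
\omega_0:=\log\Bigl(\frac n\eta\log\bigl(8|\mathcal F|\,\mathcal N(\eta/4)\bigr)\Bigr)\le\frac n{32}.
\]
Then there is an abstraction with point masses that is $\eta$-accurate on $\mathcal F$ and satisfies
\[
\log|Z|\le\Cp+O\bigl(\sqrt{n\omega_0}\,\log(\Lambda n/\omega_0)\bigr).
\]
\item[(b)] There is a family $\mathcal F$ of at most $\Lambda^n$ indicator functions such that every abstraction that is $1/4$-accurate on $\mathcal F$ satisfies
\[
\log|Z|\ge\Cp-O\bigl(\sqrt n\,\log(\Lambda n)\bigr).
\]
\end{enumerate}
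\end{theorem}

Suppose that $\Lambda$, $1/\eta$, $\log|\mathcal F|$ and $\log\mathcal N(\eta/4)$ are polynomial in $n$. Then the two bounds differ by $O(\sqrt n\log^{3/2}n)$. This range includes the family in (b). It also includes the test functions of all PCTL formulas of a given polynomial size over a fixed list of polynomially many atoms and thresholds. By Lemma~\ref{lem:error}, a single abstraction serves all these formulas at all states.

\begin{remark}
Independence cannot be dropped. Let $T'$ satisfy Assumption~\ref{ass:main} with fixed $\Lambda$ and capacity $\Omega(n)$, and put $T=(1-1/n)\mu+T'/n$. By convexity, $T$ has capacity at most $\log\Lambda$. The proof of (b), applied with the code for $T'$, shows that accuracy $1/(4n)$ for $T$ still requires $e^{\Omega(n)}$ states.
\end{remark}

\section{Efficient Model Checking at Capacity}
\label{sec:mc}

\subsection{The Algorithm}

Fix a problem of size $H$, a tolerance $\epsilon\le1/2$ and a failure probability $\beta\le1/2$. Put
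\[
\omega=\log\frac{n\Lambda H|\mathcal U|}{\epsilon\beta},
\qquad
K=\bigl\lceil2n\log(4\Lambda)\,(H/\epsilon)^2\bigr\rceil .
\]
Algorithm~\ref{alg:mc} builds a layered abstraction forward from $s_0$. Without merging, layer $\tau$ would have $(K|\mathcal U|)^\tau$ states. By \eqref{eq:image}, the branches that fail to merge reproduce at rate at most $K|\mathcal U|p_b$, and we keep this rate at most $1/2$.

\begin{algorithm}[t]
\caption{Abstraction and model checking}
\label{alg:mc}
\begin{algorithmic}[1]
\REQUIRE the process, a problem of size $H$, an initial state $s_0$, a block size $b$
\STATE Let $Z_0$ consist of one state, with representative point $s_0$
\FOR{$\tau=1,\dots,H$}
\STATE Take fresh independent copies $(J^{\tau,\kappa},F^{\tau,\kappa})$, $\kappa=1,\dots,K$, of Algorithm~\ref{alg:map}
\FOR{each $z\in Z_{\tau-1}$ with point $s$, each $u\in\mathcal U$ and each $\kappa$}
\STATE Insert $z'=(\kappa,J^{\tau,\kappa}(s,u))$ into $Z_\tau$, with point $F^{\tau,\kappa}(s,u)$, unless already present
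\STATE Add a transition from $z$ to $z'$ under $u$, with probability $1/K$
\ENDFOR
\ENDFOR
\ENSURE the answer at $Z_0$, computed on this finite model by backward recursion
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:alg}
Let $4\le b\le n/(12\omega)$. With probability at least $1-\beta$, Algorithm~\ref{alg:mc} solves the given invariance or model checking problem. Every layer satisfies $\E|Z_\tau|\le2KM_b$. The expected number of operations is at most
\[
\exp\bigl(\Cp+\gamma_bn+b\log\Lambda+O(\omega)\bigr).
\]
\end{theorem}

\begin{corollary}
\label{cor:time}
If $\Lambda$ is fixed and $H,|\mathcal U|,1/\epsilon,1/\beta$ are $e^{o(n)}$, both problems can be solved in expected time $\exp(\Cp+o(n))$. If $\Lambda,H,|\mathcal U|,1/\epsilon,1/\beta$ are polynomial in $n$, the expected time is $\exp(\Cp+O(n^{2/3}\log n))$.
\end{corollary}

For sparse dynamics, the abstraction also has a compact representation of the kind used in \cite{SAM15}.

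\begin{corollary}
\label{cor:dbn}
Fix $\Lambda$, the in-degree $r$, and $\gamma>0$. Let $H,|\mathcal U|,1/\epsilon,1/\beta$ be polynomial in $n$. For a suitable constant $b$ and large $n$, the following hold with probability at least $1-\beta-e^{-\Omega(n)}$. The finite model of Algorithm~\ref{alg:mc} gives a correct answer and has at most $\exp(\Cp+\gamma n)$ states. It is the reachable part of a time-varying DBN, with arcs allowed within a time slice, that has bounded in-degree and tables of polynomial total size.
\end{corollary}

\subsection{Optimality of the Exponent}

Randomized SETH (cf.\ \cite{IP01}) asserts that there is no $\theta<1$ such that, for every fixed clause width, satisfiability of CNF formulas on $m$ variables can be decided with bounded error in time $O(2^{\theta m})$.

\begin{theorem}
\label{thm:seth}
Fix rational $\alpha,\sigma>0$ and $\theta<1$. There is a finite list of Lipschitz functions, each of finitely many variables, with the following property. Consider systems \eqref{eq:gauss} of bounded in-degree in which every $f_i(\cdot,u)$ is taken from the list. Under randomized SETH, neither of the following problems has a bounded-error algorithm whose running time is $\exp(\theta nC_{\alpha,\sigma})$ times a polynomial in the input length, $H$ and $1/\epsilon$:
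\begin{enumerate}
\item[(a)] the invariance problem with $\epsilon=1/3$, an explicitly listed input set, and a convex polyhedral safe set;
\item[(b)] the model checking problem without control inputs, with boxes as atoms.
\end{enumerate}
\end{theorem}

For each clause width, the hard instances have $H$, $|\mathcal U|$ and $1/\epsilon$ polynomial in $n$. Since $\Cp\le nC_{\alpha,\sigma}$, Corollary~\ref{cor:time} solves them in $\exp(nC_{\alpha,\sigma}+o(n))$ operations. Under the hypothesis, the best base of the exponential for sparse Gaussian systems, with an arbitrary constant in-degree allowed, is therefore $e^{C_{\alpha,\sigma}}$.

\section{Comparison with the State of the Art}
\label{sec:compare}

Table~\ref{tab:compare} compares running times for the sparse Lipschitz processes of \cite{SAM15}, with $N$ and $1/\epsilon$ polynomial in $n$.

\begin{table}[h]
\centering
\caption{Running time bounds.}
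\label{tab:compare}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
Method & Time & Guarantee\\
\hline
Grid DBN with sum-product \cite{SAM15} & $\exp(O(n\log n))$ & deterministic\\
Random grid \cite{Rust97} & $\exp(O(n))$ & randomized\\
Sparse sampling \cite{KMN02} & $\exp(O(N\log n))$ & randomized\\
Algorithm~\ref{alg:mc} & $\exp(\Cp+O(n^{2/3}\log n))$ & randomized\\
\hline
\end{tabular}
\end{table}

The case study of \cite{SAM15} is a linear system with safe set $[-1,1]^n$ and $\sigma=0.2$. It uses between $1.2\times10^3$ and $1.8\times10^4$ bins per dimension as $n$ goes from $1$ to $8$, and this number keeps growing with $n$, $N$ and $1/\epsilon$. Collapse the unsafe values as in Example~\ref{ex:source}. The constant envelope $1/(\sigma\sqrt{2\pi})$ on $[-1,1]$, together with a unit atom, has mass below $5$. Hence $e^{\Cp/n}\le5$ for every system matrix. This comparison is asymptotic: the lower-order terms in our bounds dominate in such small dimensions.

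The capacity also detects structure that the dependency graph does not show. Suppose the vector $f(s,u)$ in \eqref{eq:gauss} always lies in a subspace of dimension $d$. Projection onto that subspace is a sufficient statistic, so the Gaussian maximum entropy bound gives
\[
\Cp\le\frac d2\log\Bigl(1+\frac{n\alpha^2}{d\sigma^2}\Bigr).
\]
For $d=o(n)$, Algorithm~\ref{alg:mc} thus runs in subexponential time. The dependency graph may be complete, and the algorithm is not told the subspace.

\section{Conclusions and Future Directions}
\label{sec:concl}

For processes with independent noise and bounded densities, the capacity of the transition kernel gives the exponent of randomized finite-horizon verification, and this is optimal under randomized SETH. With a mild continuity condition, it also gives the optimal number of abstract states for each process. We do not know whether a deterministic algorithm can attain this exponent, or what replaces it for exponentially long or unbounded horizons. The in-degree in Theorem~\ref{thm:seth} grows as $\theta\to1$, so a smaller exponent remains possible for a fixed small in-degree or for nearest-neighbor chains.

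\appendix
\section{Proof of Statements}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Put $\eta=\epsilon/H$, and mark quantities computed with $\hat T$ by a hat. For \eqref{eq:inv}, we have
\[
|\hat T\hat V_j-TV_j|\le\hat T|\hat V_j-V_j|+\eta,
\]
so $|\hat V_j-V_j|\le j\eta$ by induction.

For PCTL, we show by induction on $\varphi$ that $\Sat^-(\varphi)\subset\widehat{\Sat}(\varphi)\subset\Sat^+(\varphi)$ at all states where $\varphi$ is evaluated. The Boolean cases are immediate. Let $V_j^\pm$ solve \eqref{eq:until} with $A_i=\Sat^\pm(\varphi_i)$. The recursion is monotone in $A_1$, $A_2$ and $V_j$, and the $V_j^\pm$ with $j<N$ are test functions. Induction on $j$ gives
\[
V_j^--j\eta\le\hat V_j\le V_j^++j\eta .
\]
Since $N\eta\le\epsilon$, both inclusions follow. The next-step operator is handled in the same way, with one step.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
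The mutual information $I(\pi)$ is continuous on the simplex, by dominated convergence. Let $\pi$ be a maximizer and put $q=q_\pi$. We first recall the standard optimality condition
\begin{equation}
\label{eq:kkt}
D\bigl(t(\cdot|x)\,\|\,q\bigr)\le\Cp(X)\qquad\text{for all }x\in X.
\end{equation}
To see it, let $\pi_a=(1-a)\pi+a\delta_x$ for $0<a<1$. Then
\[
\Cp(X)\ge I(\pi_a)=aD\bigl(t(\cdot|x)\,\|\,q_{\pi_a}\bigr)+(1-a)\bigl(\Cp(X)+D(q\,\|\,q_{\pi_a})\bigr).
\]
Thus $D(t(\cdot|x)\,\|\,q_{\pi_a})\le\Cp(X)$, and lower semicontinuity gives \eqref{eq:kkt} as $a\to0$.

Define the smoothed densities
\[
\tilde t(y|x)=\prod_{i=1}^n\bigl((1-\rho)t_i(y_i|x)+\rho\bigr),
\qquad
\tilde q=\sum_{x\in X}\pi(x)\,\tilde t(\cdot|x).
\]
Since $1-\rho\ge e^{-2\rho}$, we have $\tilde t\ge e^{-2\rho n}t$ and $\tilde q\ge e^{-2\rho n}q$. Fix $x\in X$ and let $g(y)=\log(\tilde t(y|x)/\tilde q(y))$. By \eqref{eq:kkt},
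\[
\E g(Y)=D\bigl(t(\cdot|x)\,\|\,\tilde q\bigr)-D\bigl(t(\cdot|x)\,\|\,\tilde t(\cdot|x)\bigr)\le\Cp(X)+2\rho n .
\]
Each factor of $\tilde t$ lies in $[\rho,\Lambda]$. Changing one coordinate of $y$ therefore changes every $\tilde t(y|x')$, and hence their mixture $\tilde q(y)$, by a factor of at most $\Lambda/\rho$. So $g$ changes by at most $2\lambda$. The coordinates of $Y$ are independent, and McDiarmid's bounded differences inequality gives
\[
\Prob\bigl(g(Y)>\E g(Y)+v\bigr)\le\exp\bigl(-v^2/(2n\lambda^2)\bigr).
\]
The lemma follows because $\log(t(Y|x)/\tilde q(Y))\le g(Y)+2\rho n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coalesce}]
Each trial in Algorithm~\ref{alg:map} succeeds with probability $1/R$, and the accepted point has density $t_B(\cdot|x)$. The blocks are independent. Hence $F(x)\sim T(x,\cdot)$, and the $J_B(x)$ are independent geometric variables of mean $R$.

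Take $\tilde q$ from Lemma~\ref{lem:dom} with $\rho=1/b$, so that $\lambda=\log(\Lambda b)>2$. Put
\[
W=\exp\bigl(\Cp+4n/b+n\lambda/\sqrt b\bigr).
\]
For an index vector $j=(j_B)_B$, write $Y_j=(Y_{B,j_B})_B$. Let $\mathcal G$ be the set of $j$ that satisfy
\begin{equation}
\label{eq:core}
\sum_Bj_B\le2kR
\qquad\text{and}\qquad
\prod_B\bigl(R\,\Theta_{B,j_B}\bigr)\le W\tilde q(Y_j).
\end{equation}

\emph{The selected vector usually lies in $\mathcal G$.} Fix $x\in X$. The first condition fails for $J(x)$ with the probability that $2kR$ independent trials of success probability $1/R$ have fewer than $k$ successes. By Chernoff's bound, this is at most $e^{-k/4}\le e^{-n/(4b)}$. The acceptance rule gives
\[
\prod_BR\,\Theta_{B,J_B(x)}\le t(F(x)|x).
\]
So the second condition can fail only if $t(F(x)|x)>W\tilde q(F(x))$. By Lemma~\ref{lem:dom} with $v=n\lambda/\sqrt b$, this has probability at most $e^{-n/(2b)}$. The total is at most $p_b$.

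\emph{The set $\mathcal G$ is small.} The first condition in \eqref{eq:core} is met by $\binom{2kR}{k}\le(2eR)^k$ vectors. Fix one of them. Then $Y_j\sim\mu$, and the $k$ variables $\Theta_{B,j_B}$ are uniform, independent of each other and of $Y_j$. Put $a=1-1/b$. We have $\E\,\Theta^{-a}=b$ for a uniform $\Theta$, and $\E\,\tilde q(Y_j)^a\le1$ by Jensen's inequality. Markov's inequality gives
\[
\Prob(j\in\mathcal G)\le\E\Bigl(\frac{W\tilde q(Y_j)}{R^k\prod_B\Theta_{B,j_B}}\Bigr)^{a}\le W^aR^{-ka}b^k .
\]
Since $W\ge1$ and $R^{1-a}=\Lambda$, it follows that $\E|\mathcal G|\le W(2e\Lambda b)^k$.

Finally, $b\ge4$, $\lambda>2$ and $k\le2n/b$. Hence $4n/b\le n\lambda/\sqrt b$ and $k\log(2e\Lambda b)\le2n\lambda/\sqrt b$, which gives $\E|\mathcal G|\le M_b$. Inequality \eqref{eq:image} follows by counting separately the vectors in $\mathcal G$ and the arguments mapped outside it.
\end{proof}

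\begin{proof}[Proof of Theorem~\ref{thm:size}]
(a) Choose a representative in each cell of a partition attaining $\mathcal N(\eta/4)$. Let $X$ be the set of representatives, and let $\xi(x)$ be the representative of $x$. Put
\[
b=\lfloor n/(8\omega_0)\rfloor,
\qquad
K_0=\bigl\lceil2\eta^{-2}\log(8|\mathcal F||X|)\bigr\rceil .
\]
Then $4\le b\le n$, $K_0\le e^{2\omega_0}$ and $p_b\le2e^{-2\omega_0}\le\eta/4$.

Take $K_0$ independent copies $(J^\kappa,F^\kappa,\mathcal G^\kappa)$ of the objects in Theorem~\ref{thm:coalesce}, and fix a point $s_*\in\mathcal S$. For $x\in X$, let $\bar F^\kappa(x)=F^\kappa(x)$ if $J^\kappa(x)\in\mathcal G^\kappa$, and $\bar F^\kappa(x)=s_*$ otherwise. Define
\[
\hat T(x,\cdot)=\frac1{K_0}\sum_{\kappa=1}^{K_0}\delta_{\bar F^\kappa(\xi(x))}.
\]
For $x\in X$ and $V\in\mathcal F$, the mean of $V(\bar F^\kappa(x))$ is within $\eta/4$ of $TV(x)$. By Hoeffding's inequality, all the empirical averages $\hat TV(x)$ are within $\eta/2$ of their means, except with probability
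\[
2|\mathcal F||X|e^{-K_0\eta^2/2}\le1/4.
\]
Passing from $x$ to $\xi(x)$ costs another $\eta/4$. So $\hat T$ is $\eta$-accurate with probability at least $3/4$.

The kernel $\hat T$ is supported on at most $1+\sum_\kappa|\mathcal G^\kappa|$ points. With probability at least $1/2$, this number is at most $1+2K_0M_b$. Some outcome has both properties, and substituting $b\ge n/(16\omega_0)$ gives the bound.

(b) Choose a finite $X$ with $C:=\Cp(X)\ge\Cp-1$. Let $\pi$ attain $C$ and put $q=q_\pi$. Draw $x\sim\pi$ and $Y\sim T(x,\cdot)$, and let $\iota=\log(t(Y|x)/q(Y))$, so that $\E\iota=C$. Take $\tilde q$ from Lemma~\ref{lem:dom} with $\rho=1/n$, so that $\lambda=\log(\Lambda n)$. Integrating its tail bound gives
\[
\E\Bigl(\log\frac{t(Y|x)}{\tilde q(Y)}-C\Bigr)^+\le4+2\lambda\sqrt n .
\]
Since $Y$ has density $q$, also $\E(\log(\tilde q(Y)/q(Y)))^+\le\E[\tilde q(Y)/q(Y)]\le1$. Put $\Delta=5+2\lambda\sqrt n$. Then
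\[
\E(C-\iota)^+=\E(\iota-C)^+\le\Delta,
\]
and so $\Prob(\iota\le a)\le1/8$ for $a=C-8\Delta$.

Feinstein's lemma \cite{Fei54} states that, for every real $a$ and integer $M\ge1$, there are $x_1,\dots,x_M$ and disjoint measurable sets $A_1,\dots,A_M$ with
\[
T(x_m,A_m)\ge1-\Prob(\iota\le a)-Me^{-a}\qquad\text{for all }m.
\]
If $e^a<8$, the assertion of (b) is trivial. Otherwise take $M=\lfloor e^a/8\rfloor\le\Lambda^n$, so that $T(x_m,A_m)\ge3/4$. Let $\mathcal F=\{\one_{A_1},\dots,\one_{A_M}\}$. Any abstraction that is $1/4$-accurate on $\mathcal F$ satisfies
\[
\frac M2\le\sum_m\hat T(x_m,A_m)\le\sum_{z\in Z}\sum_m\nu_z(A_m)\le|Z| .
\]
Hence $\log|Z|\ge\Cp-1-8\Delta-\log32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
\emph{Size.} We have $K\le3n\log(4\Lambda)(H/\epsilon)^2$ and $12\log(4\Lambda)\le(\Lambda/\beta)^3$. Therefore
\[
4K|\mathcal U|\le e^{3\omega}\le e^{n/(4b)},
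\]
that is, $K|\mathcal U|p_b\le1/2$. The maps of layer $\tau$ are independent of $Z_{\tau-1}$ and its points. Condition on the latter and apply \eqref{eq:image} to each of the $K$ maps:
\[
\E|Z_\tau|\le K\bigl(M_b+p_b|\mathcal U|\,\E|Z_{\tau-1}|\bigr)\le KM_b+\tfrac12\E|Z_{\tau-1}| .
\]
Since $|Z_0|=1$, induction gives $\E|Z_\tau|\le2KM_b$.

\emph{Correctness.} Condition in the same way. Fix a point $s$ of $Z_{\tau-1}$, an input $u$ and a test function $V$. The $K$ values $V(F^{\tau,\kappa}(s,u))$ are independent with mean $TV(s,u)$. By Hoeffding's inequality, their average errs by more than $\epsilon/H$ with probability at most $2(4\Lambda)^{-4n}$. Take a conditional union bound in each layer and then expectations. The probability of any such error is at most
\[
2(4\Lambda)^{-4n}\cdot2H\cdot|\mathcal U|\cdot H\cdot2KM_b .
\]
Here $M_b\le(4\Lambda)^{3n}$, because $\Cp\le n\log\Lambda$ and $\gamma_b\le\gamma_4=2\log(4\Lambda)$. Also $8H^2|\mathcal U|K\le2H^2e^{3\omega}\le\beta e^{5\omega}\le\beta e^n$. So the error probability is at most $\beta$. A problem of size $H$ looks at most $H$ steps ahead, and the induction in Lemma~\ref{lem:error} applies layer by layer.

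\emph{Time.} Given the previous layer, an evaluation of Algorithm~\ref{alg:map} takes $O(nR)$ expected operations. For each $\kappa$, store the index vectors in a trie, with indices written in unary. An insertion then takes $O(\sum_BJ_B)$ operations, which is $O(nR)$ in expectation. The backward recursion takes $O(H)$ operations per transition. The expected total is
\[
O\bigl((nR+H)\cdot K|\mathcal U|\cdot HKM_b\bigr)\le\Lambda^bM_b\,e^{O(\omega)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Take $b=\lfloor\min\{n^{2/3},n/(12\omega)\}\rfloor$. In the first case $\omega=o(n)$, so $b\to\infty$, $\gamma_b\to0$ and $b\log\Lambda=o(n)$. In the second case $\omega=O(\log n)$, so $b=\lfloor n^{2/3}\rfloor$ for large $n$. Both $\gamma_bn$ and $b\log\Lambda$ are then $O(n^{2/3}\log n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dbn}]
Choose $b$ with $\gamma_b\le\gamma/2$. Theorem~\ref{thm:alg} applies for large $n$. By Markov's inequality, the number of states is at most $\exp(\Cp+\gamma n)$, except with probability $e^{-\Omega(n)}$.

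The variables of slice $\tau$ are a uniform selector $\kappa(\tau)\in\{1,\dots,K\}$ and the indices $j_B(\tau)$. The coordinates of the representative point in block $B$ are determined by $\kappa(\tau)$ and $j_B(\tau)$. Hence $j_B(\tau)$ is a deterministic function of the input, of $\kappa(\tau)$ and $\kappa(\tau-1)$, and of at most $rb$ indices of slice $\tau-1$.

In a given evaluation, an index exceeds $m$ with probability at most $e^{-m/R}$. The expected number of evaluations is $e^{O(n)}$. So for some $m=O(n)$, capping all indices at $m$ leaves the reachable part unchanged, except with probability $e^{-n}$. Each of the $Hk$ index tables then has at most $|\mathcal U|K^2m^{rb+1}$ entries.
\end{proof}

The lower bound uses a memory built from unreliable components, in the manner of Taylor \cite{Tay68}. It relies on the following standard property of expander codes \cite{SS96,Zem01}. Here $\dist$ denotes Hamming distance.

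\begin{lemma}
\label{lem:code}
Let $0<\gamma<1$ and $\delta=\gamma/8$. There is an integer $d$ with the following property. For every finite field $\mathbb F$ with $|\mathbb F|\ge d$ and every perfect square $L$, there are an explicit code $\mathcal K\subset\Sigma^L$ over $\Sigma=\mathbb F^d$ and a map $\corr:\Sigma^L\to\Sigma^L$ such that:
\begin{enumerate}
\item[(i)] $|\mathcal K|\ge|\Sigma|^{(1-\gamma)L}$;
\item[(ii)] each output symbol of $\corr$ depends on at most $d^2$ input symbols, and each input symbol affects at most $d^2$ outputs;
\item[(iii)] if $c\in\mathcal K$ and $\dist(v,c)\le\delta L$, then $\dist(\corr(v),c)\le\dist(v,c)/2$;
\item[(iv)] distinct codewords are at distance greater than $\delta L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a $d$-regular bipartite multigraph with $L$ vertices on each side and second singular value at most $\delta d/2$. The double cover of a fixed power of the Margulis graph will do \cite[Section 8]{HLW06}. Let $e_0=\lfloor\gamma d/4\rfloor$. Label the edges with elements of $\mathbb F$, and require the labels at every vertex to lie in a Reed--Solomon code of length $d$ and dimension $d-2e_0$, which corrects $e_0$ errors. Group the labels by left vertex to obtain $\mathcal K$. There are at most $4e_0L\le\gamma dL$ linear constraints, which gives (i).

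The map $\corr$ performs nearest-codeword decoding at all right vertices and then at all left vertices. This gives (ii). For a set $S$ on one side, the spectral bound gives
\[
\sum_w\bigl(\deg_S(w)-d|S|/L\bigr)^2\le(\delta d/2)^2|S|,
\]
where $w$ ranges over the other side and $\deg_S(w)$ counts its edges to $S$. If $|S|\le\delta L$ and $\deg_S(w)>e_0$, the summand exceeds $(\delta d)^2$. So at most $|S|/4$ vertices have more than $e_0$ edges to $S$. Apply this first to the wrong left vertices of $v$, and then to the wrongly decoded right vertices. This gives (iii). Codewords are fixed by $\corr$, so (iii) implies (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
Write $C=C_{\alpha,\sigma}$, and choose a rational $\gamma\in(0,1)$ with $\theta<(1-\gamma)^2$. Take $\delta$ and $d$ from Lemma~\ref{lem:code}, and put $p=\delta/(64d^2)$.

\emph{Cells.} By Shannon's coding theorem, every rate below $C$ is achievable with vanishing maximal error. So for a sufficiently large field $\mathbb F$ there are an integer $h$ with
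\begin{equation}
\label{eq:rate}
h+1\le\frac{\log|\Sigma|}{(1-\gamma)C},
\end{equation}
an encoder $E:\Sigma\to[-\alpha,\alpha]^h$, and a partition of $\mathbb R^h$ into decoding regions with maximal error at most $p/2$.

The Gaussian densities with means in $[-\alpha,\alpha]^h$ have a common integrable envelope. Approximate the regions by unions of cubes of a fine grid in a large box, and shrink each cube slightly. This gives disjoint compact sets $O_a$, $a\in\Sigma$, each a finite union of rational boxes, such that
\[
\Prob\bigl(E(a)+\zeta\notin O_a\bigr)\le p,
\qquad
\Prob\Bigl(y+\zeta\notin\bigcup_aO_a\Bigr)\le p\quad\text{for all }y\in[-\alpha,\alpha]^h .
\]

A \emph{cell} is a group of $h$ coordinates. It \emph{reads} $a$ if it lies in $O_a$, and is \emph{unreadable} if it lies in no $O_a$. Its \emph{mean} in a step is the value of $f$ on its coordinates. It is \emph{faulty} in that step if it becomes unreadable, or if its mean is $E(a)$ and it fails to read $a$. Given the past and the input, cells are faulty independently, each with probability at most $p$.

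The sets $O_a$ are at positive distance from each other. So any $[-\alpha,\alpha]$-valued function of the readings of at most $d^2$ readable cells extends to a Lipschitz function of their coordinates with the same range. Every $f_i(\cdot,u)$ below is such an extension, with prescribed values among $\pm\alpha$ and the coordinates of the $E(a)$. These functions form a finite list that depends only on $\alpha,\sigma,\theta$.

\emph{Registers.} A \emph{register} consists of $L$ cells. It \emph{holds} $c\in\mathcal K$ if at most $\delta L/4$ cells fail to read the corresponding symbol of $c$, and at most $2pL$ cells are unreadable. By (iv), it holds at most one codeword. In each step a register is either \emph{overwritten} with a codeword, whose encoded symbols become its means, or \emph{refreshed}, in which case its means encode $\corr$ of its readings.

Suppose at most $2pL$ cells of the register are faulty in a step. This fails with conditional probability at most $e^{-pL/3}$. An overwritten register then holds the new codeword. A refreshed register that held $c$ still holds $c$. Indeed, fill in the unreadable cells arbitrarily and use (ii) and (iii). The number of wrong cells after the step is at most
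\[
\delta L/8+2pd^2L+2pL\le\delta L/4 .
\]

\emph{Claims.} Attach one extra coordinate, a \emph{flag}, to each cell. An input may \emph{claim} that a register holds $c'$. In that case, the flag of a readable cell gets mean $-\alpha$ if the reading agrees with $c'$, and $+\alpha$ otherwise. Without a claim, all flags of the register get mean $-\alpha$. The safe set $A$ is the polyhedron on which, in every register, the average flag is at most $-\alpha+\alpha\delta$.

Suppose the register holds $c$. If there is no claim, or if $c'=c$, the average of the flag means is at most $-\alpha+\alpha\delta/2$. If $c'\ne c$, at least $3\delta L/4$ cells read a symbol that disagrees with $c'$, so the average is at least $-\alpha+3\alpha\delta/2$. The average flag noise is less than $\alpha\delta/2$ in absolute value, except with probability $2\exp(-\alpha^2\delta^2L/(8\sigma^2))$. Outside these exceptional events, the next state is safe exactly when all claims are true.

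\emph{The reduction for (a).} Take a CNF formula of fixed width, with $m$ variables and $m'=m^{O(1)}$ nonempty clauses. Let $L=\Theta(\log m)$ be a perfect square, with a sufficiently large implied constant. Put $\ell=\lfloor\log_2|\mathcal K|\rfloor$, and identify $\{0,1\}^\ell$ with a subset of $\mathcal K$. Distribute the variables among $g=\lceil m/\ell\rceil$ data registers. Add a clock register and set $N=g+m'$. Our choice of $L$ ensures $2^\ell>N$. Initially every register holds the word $0$, and all flags equal $-\alpha$.

An input is a triple $(\tau,i,w)$ with $0\le\tau<N$, $1\le i\le g$ and $w\in\{0,1\}^\ell$, of one of two kinds.
\begin{itemize}
\item If $\tau<g$, then $i=\tau+1$, and the input overwrites data register $i$ with $w$.
\item If $\tau\ge g$, then $w$, as an assignment to the variables of register $i$, must satisfy a literal of clause $\tau-g+1$. The input claims that register $i$ holds $w$.
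\end{itemize}
Every input also claims that the clock holds $\tau$, and overwrites the clock with $\tau+1$. Registers that are not overwritten are refreshed. The instance has in-degree at most $d^2h$ and can be constructed in time polynomial in $m$.

By the choice of $L$, under any policy, no exceptional event occurs in any register during the $N$ steps with probability at least $9/10$. On that event, the trajectory is safe exactly when all claims are true. True clock claims force $\tau=0,1,\dots,N-1$ in this order. True data claims then force the assignment written in the first $g$ steps to satisfy every clause. Conversely, a satisfying assignment gives an input sequence with only true claims. The maximal invariance probability is therefore at least $9/10$ if the formula is satisfiable, and at most $1/10$ otherwise.

The dimension is $n=(g+1)L(h+1)$. By (i) and \eqref{eq:rate},
\[
nC\le(1+o(1))\,\frac{m\log2}{(1-\gamma)^2}.
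\]
An algorithm as in the statement would thus decide satisfiability in time $O(2^{\theta'm})$, for any $\theta'$ strictly between $\theta/(1-\gamma)^2$ and $1$. Since $\theta'$ does not depend on the clause width, this contradicts randomized SETH.

\emph{The reduction for (b).} Keep only the data registers, and refresh them in every step. The statement that register $i$ holds $w$ is a Boolean combination of boxes, of size $e^{O(L)}=m^{O(1)}$; the boxes leave the other coordinates unconstrained. Let $\varphi_0$ say that, for every clause, some register holds a word satisfying a literal of that clause.

There is a rational constant $p_1>0$ such that, whatever its mean, a cell lands in any prescribed $O_a$ with probability at least $p_1$. Put
\[
\epsilon=p_1^L/4=m^{-O(1)},
\qquad
\varphi_{j+1}=\mathsf P_{\ge2\epsilon}[\mathsf X\varphi_j].
\]
If the CNF formula is unsatisfiable, then $\varphi_0$ holds nowhere, and so $\Sat^+(\varphi_j)=\emptyset$ for all $j$.

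Otherwise, fix a satisfying assignment $(w_1,\dots,w_g)$. Suppose every register holds a word. In one step, any chosen register $i$ comes to hold $w_i$ with probability at least $p_1^L$. Independently, all the others keep their words with probability at least $3/4$. Both happen with probability at least $3\epsilon$. By induction on $j$, the set $\Sat^-(\varphi_j)$ contains every state in which all registers hold words and at most $j$ of these differ from the assignment. In particular, $s_0\in\Sat^-(\varphi_g)$. Model checking $\varphi_g$ thus decides satisfiability, and the bound on the dimension gives the same contradiction.
\end{proof}

\end{document}
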